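\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Mixture autoregressions with a known stationary distribution\\ are universal forecasters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the Gaussian and Student's $t$ mixture autoregressive models, the mixing weights are tied to the stationary densities of the regimes. This makes the stationary distribution explicit. It also makes every such model time reversible and puts it outside the approximation theory for mixtures of experts. We prove that these models are nevertheless universal forecasters. For every stationary ergodic process with finite variance and finite-dimensional densities, one sequence of models recovers the conditional distribution of the future given the entire past, at every horizon, in Wasserstein distance. We also determine the limits of the models' stationary laws as the order grows. They are exactly the mixtures of stationary Gaussian processes, and each of them is compatible with correct forecasts of every target process. The proof combines nearly deterministic regimes with a construction of Besicovitch--Nikodym type.
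\end{abstract}

\section{Introduction}

Mixture autoregressive models, which go back to Le et al.\ (1996) and Wong \& Li (2000), are valued for their flexibility. When the mixing weights have parameters of their own, this flexibility is well understood: Jiang \& Tanner (1999), Norets (2010) and Nguyen et al.\ (2021) show that such mixtures of experts approximate large classes of conditional densities. Used as time series models, however, they need not be stationary, and their stationary distributions are rarely known.

An alternative is to make each weight proportional to the stationary density of its regime, evaluated at the lagged observations. This gives the Gaussian mixture autoregressive (GMAR) model of Glasbey (2001) and Kalliovirta et al.\ (2015), the Student's $t$ (StMAR) model of Meitz et al.\ (2018), and their combination in Virolainen (2022). Antoniano-Villalobos \& Walker (2016) and Kalli \& Griffin (2018) base Bayesian nonparametric models on the same device. Stationarity is then automatic and the stationary density is explicit.

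How much flexibility is lost in this way? DeYoreo \& Kottas (2017) report an application in which the stationary mixture forecasts clearly worse than an unrestricted one, and Heiner \& Kottas (2022) give up stationarity in order to gain flexibility. The approximation theorems above do not settle the question, because they choose the weights separately from the component forecasts. In a model of order $p$, the weight function of a regime determines its mean and all but one of its $p+1$ covariance parameters. Moreover, no weight changes when the last $p$ observations are read backwards. We know of no universal approximation theorem under these restrictions.

In this paper we answer the question both for forecasts and for stationary laws. As the order and the number of regimes increase, StMAR models approximate the multi-step forecast distributions of every stationary ergodic process with finite variance and finite-dimensional densities. The process may be nonlinear, irreversible and non-Markovian. Nonparametric forecasts that are consistent in such generality are known from Ornstein (1978) and Morvai et al.\ (1996); what is new is that the true forecasts can be reached inside this tightly constrained class. In contrast, the stationary laws of models of growing order can converge only to mixtures of Gaussian processes. The two limits can be prescribed independently.

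Our starting point is the boundary of the stationarity region, where a regime is a sum of sinusoids and is supported by an affine subspace. Many such subspaces pass through a typical stretch of data, and they extrapolate it in all the ways required. The difficulty is that each of them also passes through other stretches, where its forecast is wrong. We arrange the subspaces so that these unwanted parts overlap in a set of small measure. This geometric idea is that of Nikodym (1927), Davies (1952) and Falconer (1986).

We end with notation. Vectors are columns, a prime denotes transposition, and $\mathbf 1_k$ is a vector of ones. The $k$-dimensional Student density with mean $\boldsymbol\mu$, covariance matrix $\Gamma$ and $\nu>2$ degrees of freedom is $t_k(\cdot;\boldsymbol\mu,\Gamma,\nu)$. A \emph{window} is a vector of $p$ consecutive observations in chronological order, and $J$ reverses a window. The quadratic Wasserstein distance is $\W$, and $\|\cdot\|$ is the operator norm. Unless a measure is named, convergence in measure refers to Lebesgue measure on bounded sets.

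\section{The Student's $t$ mixture autoregressive model}

Regime $m$ of an StMAR($p,M$) model is given by a mean $\mu_m$, a symmetric positive definite Toeplitz matrix $\Gamma_{m,p+1}$ with leading $p\times p$ block $\Gamma_{m,p}$, degrees of freedom $\nu_m>2$, and a weight $\alpha_m>0$. The weights sum to one. Collect these quantities in $\theta$ and put
\[
f_\theta=\sum_{m=1}^M\alpha_mt_p(\cdot;\mu_m\mathbf 1_p,\Gamma_{m,p},\nu_m),\qquad
f^+_\theta=\sum_{m=1}^M\alpha_mt_{p+1}(\cdot;\mu_m\mathbf 1_{p+1},\Gamma_{m,p+1},\nu_m).
\]
Given the current window $x$, the next observation has density
\begin{equation}
\frac{f_\theta^+(x,y)}{f_\theta(x)}=\sum_{m=1}^M\frac{\alpha_mt_p(x;\mu_m\mathbf 1_p,\Gamma_{m,p},\nu_m)}{f_\theta(x)}\,t_1\bigl(y;\mu_m(x),\sigma_m^2(x),\nu_m+p\bigr),\label{model}
\end{equation}
where, with $\tilde x=x-\mu_m\mathbf 1_p$,
\begin{equation}
\mu_m(x)=\mu_m+\varphi_m'\tilde x,\qquad
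\sigma_m^2(x)=\frac{\nu_m-2+\tilde x'\Gamma_{m,p}^{-1}\tilde x}{\nu_m-2+p}\,\sigma_m^2 .\label{moments}
\end{equation}
Here $\varphi_m$ and $\sigma_m^2$ are the coefficients and innovation variance of the stationary AR($p$) process obtained from $\Gamma_{m,p+1}$ by the Yule--Walker equations. By Meitz et al.\ (2018, Theorem 2), the windows form an ergodic Markov chain with stationary density $f_\theta$. Replacing all Student densities by normal ones gives the GMAR model. Our theorems are stated for StMAR models, and their proofs cover GMAR models as well.

Iterating (\ref{model}) gives the joint distribution $F_\theta^H(x)$ of the next $H$ observations. This is the distribution that is simulated in practice to obtain multi-step forecasts. The data to be forecast need not follow the model.

\begin{assumption}
The process $y_t$ ($t\in\mathbb Z$) is strictly stationary and ergodic, $E[y_t^2]<\infty$, and $(y_1,\ldots,y_k)$ has a Lebesgue density for every $k$.
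\end{assumption}

We write $F^H$ for the true conditional distribution of $(y_1,\ldots,y_H)$ given $y_0,y_{-1},\ldots$, and $\boldsymbol y_0=(y_{-p+1},\ldots,y_0)$, where $p$ is the order of the model in question.

\section{Approximation properties of the model}

\subsection{Forecast distributions}

We begin with a fixed order. The following theorem shows that on a large set of windows the model imposes no restriction at all on a bounded forecast distribution. (Auxiliary constructions are in the Appendix, and the theorems are proved in the Supplementary Material that follows it.)

\begin{thm}
Let $H\geq1$ and $R>0$. For every odd $p\geq2\max(H,4)+3$ there is a Borel set $\mathcal D_p\subset\R^p$, depending only on $p$, $H$ and $R$, with the following properties.

(i) For every Markov kernel $K$ from $\R^p$ to $[-R,R]^H$ there are StMAR models $\theta_k$ of order $p$ such that $\W(F^H_{\theta_k}(x),K(x))\to0$ for Lebesgue almost every $x\in\mathcal D_p$.

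(ii) If Assumption 1 holds and the spectral measure of $y_t$ is not purely atomic, then $P(\boldsymbol y_0\in\mathcal D_p)\to1$ as $p\to\infty$.
\end{thm}

No relation between $K(x)$ and $K(Jx)$ is required in (i), although the model uses identical mixing weights at $x$ and $Jx$. The processes left out of (ii) are linearly deterministic and can be forecast with a single regime. This leads to our main result.

\begin{thm}
Under Assumption 1 there are StMAR models $\theta_k$, with orders tending to infinity, such that for every $H\geq1$
\[
\W\bigl(F^H_{\theta_k}(\boldsymbol y_0),F^H\bigr)\to0\quad\text{in probability as }k\to\infty .
\]
\end{thm}

Thus the conditional means, variances and covariances of future observations are all recovered. So is the conditional distribution, in the weak sense, of any continuous function of $(y_1,\ldots,y_H)$. An example is the cumulative volatility $e^{y_1}+\cdots+e^{y_H}$ forecast by Meitz et al.\ (2018). If the true conditional distribution function of such a quantity is continuous, the conditional coverage of the model's prediction intervals tends in probability to the nominal level.

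Theorem 2 is an existence result and gives no rate. Its regimes are very numerous, have small innovation variances and large degrees of freedom, and lie near the boundary of the stationarity region. It does not assert that conditional densities converge.

\subsection{Stationary distributions}

Each model also defines a stationary process of its own. In the next theorem, convergence of processes means weak convergence of all finite-dimensional distributions, and Gaussian processes may be degenerate.

\begin{thm}
(i) Every limit of stationary StMAR processes is time reversible. If the orders tend to infinity, the limit is a mixture of stationary Gaussian processes, and it is Gaussian if it is ergodic.

(ii) Let $G$ be any mixture of stationary Gaussian processes and let $y_t$ satisfy Assumption 1. Then the models in Theorem 2 can be chosen so that their stationary processes converge to $G$.
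\end{thm}

Reversibility follows at once from the Toeplitz structure, as is noted in the supplement of Heiner \& Kottas (2022). The rest of the theorem describes exactly which stationary laws can accompany correct forecasts as the order grows. For instance, there are StMAR models that converge to Gaussian white noise and yet, when supplied with data from a given threshold GARCH process satisfying Assumption 1, forecast it correctly in the limit. There is no contradiction, because the observed windows can be very improbable under the model. For a non-Gaussian target, no sequence of growing order converges to the right stationary law.

\section{Estimation}

The approximation in Theorem 2 can be attained from data. Let $F_{\theta,t}(\cdot)$ be the one-step distribution function for $y_t$ implied by (\ref{model}), let $F_t(\cdot)$ be the true one given the infinite past, and let $\phi$ be the standard normal density. We use the weighted score of Matheson \& Winkler (1976) and its associated divergence,
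\[
s_t(\theta)=\int\bigl(F_{\theta,t}(u)-1\{y_t\leq u\}\bigr)^2\phi(u)\,du,\qquad
\delta_t(\theta)=\int\bigl(F_{\theta,t}(u)-F_t(u)\bigr)^2\phi(u)\,du .
\]
Fix an enumeration of the StMAR models with rational parameters. Given $y_1,\ldots,y_T$, let $\hat\theta_T$ minimize $\sum_{\sqrt T<t\leq T}s_t(\theta)$ over those of the first $T$ models whose order is at most $\sqrt T$.

\begin{thm}
Under Assumption 1, $T^{-1}\sum_{\sqrt T<t\leq T}\delta_t(\hat\theta_T)\to0$ almost surely.
\end{thm}

Neither correct specification nor a mixing condition is needed. A corresponding result for maximum likelihood would require Theorem 2 with Kullback--Leibler divergence in place of $\W$. We do not know whether that stronger statement is true.

\section*{Appendix}

\subsection*{Properties of harmonic processes}

Let $p=2n+3$ with $n\geq4$, and index a window as $x=(x_{-n-1},\ldots,x_{n+1})$. For a Laurent polynomial $P=\sum P_kz^k$ write $\ip{P,x}=\sum P_kx_k$. Put $w=z+z^{-1}-2$ and
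\[
S_k=\ip{w^k,x}\quad(0\leq k\leq n+1),\qquad D_k=\ip{(z-z^{-1})w^k,x}\quad(0\leq k\leq n).
\]
These are linear coordinates on $\R^p$, in which $J$ is the map $(S,D)\mapsto(S,-D)$. We identify a polynomial in $w$ of degree at most $n$ with its coefficient vector.

Let $\mathcal H$ be the open set of pairs $\eta=(Q,c)$, where $c\in\R$ and $Q=\sum_{k=0}^nq_kw^k$ is monic with $n$ distinct roots $w_l=2\cos\omega_l-2$, $0<\omega_l<\pi$. The \emph{harmonic process} with parameter $\eta$ is
\[
x_k=c/q_0+\sum_{l=1}^n(A_l\cos k\omega_l+B_l\sin k\omega_l),\qquad k\in\mathbb Z,
\]
where the $A_l$ and $B_l$ are independent $N(0,v_l)$ variables, $v_l>0$. It is stationary and Gaussian, and $\ip{z^kQ,x}=c$ for all $k$. For the window, the equations with $k=-1,0,1$ are equivalent to
\begin{equation}
\sum_kq_kS_k=c,\qquad\sum_kq_kS_{k+1}=0,\qquad\sum_kq_kD_k=0.\label{plane}
\end{equation}
The equation with $k=2$ determines the next observation. We let $T_\eta:\R^p\to\R^p$ append this value and drop the oldest one.

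Put $S^+=(S_1,\ldots,S_{n+1})$, $d=(D_0,D_1)$ and $\Delta=S_1D_1-S_2D_0$. Note that $\Delta$ depends only on $x_{-2},\ldots,x_2$. When $\Delta\neq0$, let $E$ be the $2\times(n+1)$ matrix whose rows span the same plane as $S^+$ and $D$ and whose first two columns form $I_2$. Then $D=E'd$. Split $\eta$ into $a=(q_0,q_1,c)$ and $b=(q_2,\ldots,q_{n-1})$. Solving (\ref{plane}) for $a$ gives
\[
a=Z\,(b,1),
\]
where $Z=Z(x)$ is a $3\times(n-1)$ matrix. To know $Z$ is to know $E$ and the vector $(S_0,\ldots,S_n)$ modulo the rows of $E$. In particular, $Z(Jx)=Z(x)$.

Call $x$ \emph{generic} if $\Delta\neq0$ and the four vectors $(S_{k+1})$, $(S_{k+2})$, $(D_k)$, $(D_{k+1})$, indexed by $0\leq k<n$, are linearly independent. The example $S_k=1+2^k$, $D_k=3^k+4^k$ shows that the nongeneric windows form a proper algebraic subset, hence a null set.

\begin{lemma}
On the generic windows, $Z$ determines $S$, and $(Z,dd')$ determines the pair $\{x,Jx\}$.
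\end{lemma}

\begin{proof}
If $Z(\tilde x)=Z(x)$, there are constants $\gamma_1,\ldots,\gamma_4$ such that, for $0\leq k\leq n$,
\[
\tilde S_k=S_k+\gamma_1S_{k+1}+\gamma_2D_k,\qquad\tilde S_{k+1}=\gamma_3S_{k+1}+\gamma_4D_k .
\]
Compare the two expressions for $\tilde S_{k+1}$, $0\leq k<n$. Genericity gives $\gamma_1=\gamma_2=\gamma_4=0$ and $\gamma_3=1$, so $\tilde S=S$. Finally, $dd'$ determines $D=E'd$ up to sign.
\end{proof}

It follows that $S$ is a continuous function of $Z$ on each compact set of generic windows, and a Borel function of $Z$ on the set of all of them.

Under a harmonic process, $(S_0,\ldots,S_{n-1})$ and $(D_0,\ldots,D_{n-1})$ are independent nonsingular Gaussian vectors, since they are obtained from the $A_l$ and the $B_l$ through Vandermonde matrices. Let $Q_l=Q/(w-w_l)$ and $\ell_l=EQ_l\in\R^2$. Then
\[
d'\ell_l=D'Q_l=2Q_l(w_l)B_l\sin\omega_l .
\]
We may therefore replace the variances $v_l$ by parameters $\beta\in(0,\infty)^n$ in such a way that these $2n$ coordinates have density
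$g_{\eta,\beta}(S)\exp\{-\sum_l\beta_l(d'\ell_l)^2\}$,
where $g$ is positive and continuous in all its arguments.

Fix $b$ and $\beta$, and mix the harmonic processes over $a$ with respect to $\rho(a)\,da$. Here $\rho\geq0$ is continuous with compact support, and $(a,b)\in\mathcal H$ on that support. We call the resulting finite stationary measure a \emph{beam}. Equations (\ref{plane}) are unit triangular in $(S_n,S_{n+1},D_n)$, and their Jacobian in $a$ is $\pm\Delta$, which is almost surely nonzero. After a constant is absorbed into $g$, a change of variables shows that the window of a beam has the density
\begin{equation}
\frac{\rho(Z(b,1))}{|\Delta|}\,g_{\eta,\beta}(S)\exp\Bigl\{-d'\Bigl(\sum_l\beta_l\ell_l\ell_l'\Bigr)d\Bigr\},\qquad\eta=(Z(b,1),b).\label{beam}
\end{equation}

Let $\mathcal S$ be the set of symmetric $2\times2$ matrices $\Sigma$ with $\|\Sigma-I_2\|\leq1/4$. We say that $\eta\in\mathcal H$ is \emph{regular at} $x$ if $\Delta\neq0$, (\ref{plane}) holds, and $\mathcal S$ lies in the interior of the convex cone generated by the matrices $\ell_l\ell_l'$. This property depends on $x$ only through $Z$. For open $U\subset\mathcal H$, let $\mathcal Z(U)$ be the set of matrices $Z$ at which some $\eta\in U$ is regular. This set is open, as is seen by holding $b$ fixed.

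\subsection*{Localization of beams}

The factor $\rho(Z(b,1))$ in (\ref{beam}) is constant along affine subspaces. The next lemma shows that sums of such factors can still be localized, without negative coefficients. It is a functional form of the Nikodym--Davies--Falconer phenomenon. The binary construction in its proof is a standard one for Besicovitch sets (see Keich, 1999).

\begin{lemma}
Let $\lambda$ be a finite Borel measure on the $3\times(n-1)$ matrices and let $\mathcal B\subset\R^{n-2}$ be open and nonempty. Every Borel function $\psi(Z)$ with values in $[0,\infty)$ is a limit in $\lambda$-measure of finite sums $\sum_i\rho_i(Z(b_i,1))$, where $b_i\in\mathcal B$ and the $\rho_i$ are continuous and nonnegative.
\end{lemma}

\begin{proof}
We first prove a planar statement. Suppose that a finite measure on the $(\xi,\zeta)$-plane gives no mass to the line $\xi=\xi_0$, and let $\epsilon>0$. Then $1\{\xi<\xi_0\}$ and $1\{\xi>\xi_0\}$ are limits, in this measure, of sums
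\begin{equation}
\sum_l\chi_l(\zeta+s_l\xi),\qquad\chi_l\geq0\text{ continuous},\quad|s_l|<\epsilon.\label{planar}
\end{equation}
Discard a set of small measure and change $\xi$ affinely. We may then assume that $\xi\in[0,1-\delta]\cup[1+\delta,\bar\xi]$ for some $\delta\in(0,1)$, and that the target is $1\{\xi<1\}$. It is enough to use slopes in $[0,1]$, because $\zeta$ may first be replaced by a large multiple of itself.

For $e\in\{0,1\}^L$ put $c_e=\sum_ke_k2^{-k}$ and $s_e=\sum_ke_k2^{-k}k/L$. Let $\chi$ have period one, be a tent of height $2/\delta$ on $[0,\delta2^{-L}]$, and vanish on the rest of $[0,1]$. The function
\[
h(\xi,\zeta)=\sum_e\chi(\zeta+s_e\xi-c_e)
\]
has mean one over a period in $\zeta$. Its tents start at the points $P_e=\sum_ke_k2^{-k}(1-\xi k/L)$.

If $\xi\leq1-\delta$, the factors $1-\xi k/L$ are nonincreasing in $k$ and lie in $[\delta,1]$. Comparing two strings at the first digit where they differ shows that the $P_e$ are at least $\delta2^{-L}$ apart. They also lie in $[0,1-2^{-L}]$. Hence the tents do not overlap, and $h\leq2/\delta$.

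If $\xi\geq1+\delta$, put $k=\lfloor L/\xi\rfloor$. For $j>k$ we have $|1-\xi j/L|\leq\bar\xi(j-k)/L$. Thus the points $P_e$ with given first $k$ digits lie in an interval of length $2^{-k}\cdot2\bar\xi/L$. The support of $h$ therefore has measure at most $2\bar\xi/L+2^{k-L}=O(1/L)$ per period.

Now average $\lfloor\sqrt L\rfloor$ copies of $h$, shifted in $\zeta$ by independent uniform variables on $[0,1]$. At each point with $\xi\leq1-\delta$, the average has mean one and variance $O(L^{-1/2})$. At each point with $\xi\geq1+\delta$, it is nonzero with probability $O(L^{-1/2})$. Fubini's theorem gives deterministic shifts that prove the planar statement.

Let $\mathcal C$ be the closure in $\lambda$-measure of the sums in the lemma. Fix $b\in\mathcal B$, a continuous $\rho\geq0$, and an entry $\xi=Z_{ij}$ with $j\leq n-2$. Let $\zeta$ be the $i$th entry of $Z(b,1)$, and let $\imath_j$ be the $j$th unit vector. The $i$th entry of $Z(b+s\imath_j,1)$ is $\zeta+s\xi$. Consequently, for small $\epsilon$,
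\[
\sum_l\rho\bigl(Z(b+s_l\imath_j,1)\bigr)\chi_l(\zeta+s_l\xi)
\]
is a sum of the permitted form. On bounded sets it differs from $\rho(Z(b,1))$ times (\ref{planar}) by at most $o(1)$ times (\ref{planar}), as $\epsilon\to0$. Hence $\mathcal C$ is stable under multiplication by $1\{Z_{ij}<\xi_0\}$ and $1\{Z_{ij}>\xi_0\}$, for all but countably many $\xi_0$.

It follows that $\mathcal C$ contains the product of $\rho(Z(b,1))$ and the indicator of any box, with such endpoints, in the first $n-2$ columns of $Z$. These columns together with $Z(b,1)$ are linear coordinates for $Z$. Sums of such products therefore approximate every nonnegative continuous function of compact support, and hence $\psi$.
\end{proof}

\begin{lemma}
Let $U\subset\mathcal H$ be open, let $\psi\geq0$ be a bounded Borel function vanishing outside $\mathcal Z(U)$, and let $\Sigma$ be a positive multiple of a matrix in $\mathcal S$. Then $|\Delta|^{-1}\psi(Z)\exp(-d'\Sigma d)$ is a limit in measure of finite sums of densities of beams whose parameters $\eta$ lie in $U$.
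\end{lemma}

\begin{proof}
We may work on a compact set of generic windows and assume that $\psi$ has compact support in $\mathcal Z(U)$. Let $\epsilon>0$. For each $Z_0$ in this support, regularity gives $b_0$ and $\beta\in(0,\infty)^n$ such that $(Z_0(b_0,1),b_0)\in U$ and $\sum_l\beta_l\ell_l\ell_l'=\Sigma$.

Choose bounded neighbourhoods $\mathcal O$ of $Z_0$ and $\mathcal B$ of $b_0$, and a continuous compactly supported $\chi:\R^3\to[0,1]$, such that $\operatorname{supp}\chi\times\overline{\mathcal B}\subset U$ and
\[
\chi(Z(b,1))=1,\qquad\Bigl\|\sum_l\beta_l\ell_l\ell_l'-\Sigma\Bigr\|<\epsilon\qquad\text{on }\mathcal O\times\mathcal B .
\]
By splitting $\psi$ into finitely many terms, we may assume that it vanishes outside one such $\mathcal O$.

Write $g(x,b)$ for the factor $g_{\eta,\beta}(S)$ in (\ref{beam}). By Lemma 1 it depends on $x$ only through $Z$. Shrink $\mathcal B$ so that $|g(x,b)/g(x,b_0)-1|<\epsilon$ when $Z\in\mathcal O$ and $b\in\mathcal B$. Apply Lemma 2 to $\psi(Z)/g(x,b_0)$, extended by zero, with $\lambda$ the image under $Z$ of Lebesgue measure on the compact set. Then take the beams determined by $(\chi\rho_i,b_i,\beta)$.

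Where $Z\in\mathcal O$, the sum of their densities approximates the target up to a factor $1+O(\epsilon)$. Elsewhere it is at most a fixed multiple of $\sum_i\rho_i(Z(b_i,1))$, which tends to zero in measure there.
\end{proof}

\section*{Supplementary material: Proofs}

We need two further lemmas.

\begin{lemma}
For StMAR and GMAR models of order $p\geq3$ with $|\mu_m|\leq C_0$ and $\sigma_m\leq C_0$ for all $m$, the fourth moment of $F^H_\theta(x)$ is at most $C(1+|x|^4)$, where $C$ depends only on $p$, $H$ and $C_0$.
\end{lemma}

\begin{proof}
The coefficients of a stationary autoregressive polynomial of order at most $p$ are bounded by $2^p$. The prediction error decomposition writes $\tilde x'\Gamma_{m,p}^{-1}\tilde x$ as a sum of $p$ squared residuals from such polynomials, each divided by a variance not smaller than $\sigma_m^2$. By (\ref{moments}), $|\mu_m(x)|+\sigma_m(x)\leq C(1+|x|)$. The standardized errors have fourth moment at most $9$, since $\nu_m+p>5$. Iterating $H$ times gives the claim.
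\end{proof}

We use Lemma 4 through the following consequence of Strassen's coupling and the Cauchy--Schwarz inequality: among laws with a common bound on the fourth moment, $\W$ tends to zero uniformly with the Prokhorov distance.

Let $y_t^c$ be the part of the spectral representation of $y_t-E[y_t]$ that lies off the atoms of the spectral measure, and let $\gamma^c$ be its autocovariance function. The pair $(y_t,y_t^c)$ is strictly stationary and ergodic, and $E[y_i^cy_k]=\gamma^c(k-i)$. The first statement of the next lemma is a version of the uniform Wiener--Wintner theorem (Bourgain, 1990).

\begin{lemma}
Under Assumption 1, as $L\to\infty$,
\[
E\sup_{|z|=1}\Bigl|\frac1L\sum_{j=1}^Ly^c_{-j}z^j\Bigr|\to0,\qquad
\sup_{s\in\mathbb Z}E\Bigl|\frac1L\sum_{j=1}^Ly^c_{-j}y_{s+j}\Bigr|\to0 .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the Gram matrix of the $I$ vectors $L^{-1/2}(y^c_{2i-j})_{j=1}^L$, $0\leq i<I$. For any complex numbers $v_j$,
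\[
\frac1I\sum_{i<I}\Bigl|\frac1L\sum_jy^c_{2i-j}v_j\Bigr|\leq\Bigl(\frac{\|\Omega\|}I\Bigr)^{1/2}\Bigl(\frac1L\sum_j|v_j|^2\Bigr)^{1/2}.
\]
For $v_j=z^j$, each modulus on the left differs from that with $i=0$ by boundary terms, whose supremum over $z$ has expectation $O(I/L)$. For $v_j=y_{s+j}$, replace $j$ by $j+i$. Apart from boundary terms, the $i$th sum becomes the sum with $i=0$ shifted in time by $i$. Their expected moduli thus differ by $O(I/L)$, uniformly in $s$.

As $L\to\infty$, the ergodic theorem gives $\Omega\to(\gamma^c(2i-2k))_{i,k}$ in $L^1$. The norm of this limit is at most $\sum_{|k|<2I}|\gamma^c(k)|$, which is $o(I)$ by Wiener's lemma. Take expectations, use the Cauchy--Schwarz inequality, and let $L\to\infty$ and then $I\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
Write $p=2n+3$, so that $n\geq\max(H,4)$. Let $\mathcal D_p$ consist of the generic windows $x$ with the following property. For all $u,\tilde u\in[-R,R]^H$ there is an $\eta$, regular at $x$, such that $H$ iterations of $T_\eta$ append $u$ to $x$ and append $\tilde u$ to $Jx$. This set is $J$-invariant. It is semialgebraic by the Tarski--Seidenberg theorem, and hence Borel.

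To prove (i), let $\lambda$ be the standard normal measure restricted to $\mathcal D_p$, and fix $\epsilon>0$. We construct a model with
\begin{equation}
\lambda\{x:\W(F_\theta^H(x),K(x))>3\epsilon\}<2\epsilon.\label{goal}
\end{equation}
Taking $\epsilon=2^{-k}$ then proves (i).

\emph{Step 1: choice of regimes.} Move the mass of $K(x)$ to a finite $\epsilon$-net $\{u_i\}$ of the cube, obtaining measurable weights $\kappa_i(x)$. Enumerate the pairs $(U_j,O_j)$, where $U_j$ is a rational open ball with closure in $\mathcal H$ and $O_j$ is a rational open interval. Say that $j$ \emph{serves} $(x,i,\tilde\imath)$ if
\begin{itemize}
\item[(a)] $Z(x)\in\mathcal Z(U_j)$, $x_0\in O_j$, and $x_k\notin O_j$ for $1\leq|k|<H$;
\item[(b)] for all $\eta_1,\ldots,\eta_H\in\overline U_j$, the vector appended by applying $T_{\eta_1},\ldots,T_{\eta_H}$ in turn is within $\epsilon$ of $u_i$ when one starts from $x$, and within $\epsilon$ of $u_{\tilde\imath}$ when one starts from $Jx$.
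\end{itemize}
Almost every window has distinct entries. By the definition of $\mathcal D_p$ and continuity, for almost every $x\in\mathcal D_p$ each triple is therefore served by some $j$.

For $x_1>x_{-1}$, let $\pi_j(x)$ be the sum of $\kappa_i(x)\kappa_{\tilde\imath}(Jx)$ over those $(i,\tilde\imath)$ for which $j$ is the first index that serves. Put $\pi_j(Jx)=\pi_j(x)$. Choose $j_0$ so that the set $\mathcal G=\{\sum_{j\leq j_0}\pi_j=1\}$ satisfies $\lambda(\mathcal D_p\setminus\mathcal G)<\epsilon$. From now on $j\leq j_0$, and the balls $U_j$ stay fixed. The construction has the following consequence.
\begin{itemize}
\item[($*$)] Starting from $x\in\mathcal G$, draw $j$ with probability $\pi_j(x)$, and then apply $H$ maps $T_\eta$ with arbitrary, possibly random, parameters in $U_j$. The law of the appended vector is within $\W$-distance $2\epsilon$ of $K(x)$.
\end{itemize}

\emph{Step 2: target weights.} By Lusin's theorem, the $\pi_j$ are continuous on a compact $J$-invariant subset of $\mathcal G$ of nearly full measure. By Lemma 1 and Tietze's theorem, they agree there with continuous functions $\tilde\pi_j(Z,dd')$ taking values in $[0,1]$. Take a finite net $\{d_l\}$ in the range of $d$ on this subset, and a constant $C_1>8\max_l|d_l|^2$. For $\Lambda>0$ and generic $x$ define
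\[
r_j(x)=\frac{1\{Z\in\mathcal Z(U_j),\,x_0\in O_j\}}{|\Delta|}\sum_l\tilde\pi_j(Z,d_ld_l')\exp\bigl\{-\Lambda|d_l|^4-\Lambda d'(C_1I_2-2d_ld_l')d\bigr\},
\]
and put $r_j=0$ at other windows.

Apart from a term that does not depend on $l$, the exponent is $-\Lambda$ times the squared Frobenius distance between $dd'$ and $d_ld_l'$. This is the logit localization used by Norets (2010, Section 4). The indicator equals one wherever $\pi_j>0$. Hence, for a fine net and large $\Lambda$, the ratios $r_j/\sum_ir_i$ are uniformly as close to $\pi_j$ as we wish on the compact subset.

Moreover, $x_0=S_0$ is a function of $Z$, and $I_2-2d_ld_l'/C_1\in\mathcal S$. By Lemma 3, each $r_j$ is therefore a limit in measure of finite sums $h_j$ of densities of beams with parameters in $U_j$.

\emph{Step 3: the label does not change.} Given such sums, put $h=\sum_jh_j$ and define a Markov chain of windows $X_0,X_1,\ldots$ as follows. At $X_{i-1}$, draw a label $j_i$ and a parameter $\eta$ from their conditional distribution, given the window, under the sum of all the beams. Then set $X_i=T_\eta X_{i-1}$. Label $j$ has conditional probability $h_j/h$. Since beams are stationary, if $X_0$ is given the measure $h(x)\,dx$, then each pair $(j_i,X_i)$ has the measure $h_j(x)\,dx$.

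Before choosing the $h_j$, take a compact set $\mathcal G_1\subset\mathcal G$ of nearly full measure and a constant $C_2$ with two properties. First, $\sum_jr_j\geq2/C_2$ on $\mathcal G_1$. Second, $\Delta(x_{i-2},\ldots,x_{i+2})\neq0$ on $\mathcal G_1$ for $0\leq i<H$. These entries belong to $x$ because $H\leq n$. All windows reachable from $\mathcal G_1$ in fewer than $H$ steps then lie in a compact set $\mathcal K\subset\{\Delta\neq0\}$ that does not depend on the $h_j$. Each $r_j$ is bounded on $\mathcal K$.

Let $\mathcal G_2=\{x\in\mathcal G_1:h(x)\geq1/C_2\}$. If the errors $e_j=|h_j-r_j|$ are small in measure, then $\mathcal G_2$ has nearly the measure of $\mathcal G_1$, and the probabilities of the first label are close to $\pi_j$ in $\lambda$-measure on it. On $\mathcal G_2$ we have $\lambda(dx)\leq C_2h(x)\,dx$.

Suppose that the chain starts at $x\in\mathcal G_2$ and that its first label $j$ satisfies $\pi_j(x)>0$. For $1\leq i<H$, the central entry of $X_i$ is $x_i$, which is outside $O_j$ by (a). Hence $r_j(X_i)=0$. Consider the first time at which the label changes. The probability that $\pi_{j_1}(x)>0$ and that $j_1,\ldots,j_H$ are not all equal, integrated over $\mathcal G_2$ with respect to $\lambda$, is at most
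\[
C_2H\sum_{j\neq k}\int_{\mathcal K\cap\{r_j=0\}}\frac{h_jh_k}h\,dx
\leq C_2H\sum_{j\neq k}\int_{\mathcal K}\bigl\{\min(e_j,r_k)+\min(e_j,e_k)\bigr\}\,dx .
\]
Choose $h_1,\ldots,h_{j_0}$ one after another. When $h_j$ is chosen, all the $r_k$ and the earlier $e_k$ are fixed integrable functions on $\mathcal K$, while $e_j$ can be made to tend to zero in measure. By dominated convergence, the bound can be made arbitrarily small.

In summary, for any $\delta>0$ we can arrange that, outside a subset of $\mathcal G$ of $\lambda$-measure $\delta$, the law of the next $H$ values of the chain is within total variation distance $\delta$ of a law of type ($*$).

\emph{Step 4: passage to an StMAR model.} Normalize the sum of the beams to a probability measure, and continue to write $h$ for its window density. Let $(X,X^+)$ be two consecutive windows under this measure. The transition operator of our chain is $Pg(x)=E[g(X^+)\mid X=x]$. Add independent $N(0,\tau^2)$ white noise to the process, and define $(X_\tau,X_\tau^+)$, $h_\tau$ and $P_\tau$ in the same way. If $\phi_\tau$ is the $N(0,\tau^2I_p)$ density, then $h_\tau=h*\phi_\tau\to h$ in $L^1$ as $\tau\to0$.

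For bounded Lipschitz $g$,
\[
\|h_\tau P_\tau g-(hPg)*\phi_\tau\|_{L^1}\leq E|g(X_\tau^+)-g(X^+)|\to0,
\]
so $P_\tau g\to Pg$ in $L^1(h)$. The operators $P_\tau$ and $P$ are contractions of $L^1(h_\tau)$ and $L^1(h)$, respectively. Approximation by Lipschitz functions therefore shows that $P_\tau g_\tau\to Pg$ in $L^1(h)$ whenever the $g_\tau$ are uniformly bounded and tend to $g$ in $L^1(h)$. By induction, $P_\tau^Hg\to P^Hg$ in $L^1(h)$ for all bounded $g$. The $H$th window contains all $H$ new values. Their conditional laws thus converge weakly, in $\lambda$-measure on $\mathcal G_2$.

For $\tau>0$, the law of $p+1$ consecutive values is a mixture, over a compact parameter set, of normal laws with constant mean and positive definite Toeplitz covariance matrix. Approximate the mixing measure weakly by finitely supported measures on that set. This gives GMAR models whose densities (\ref{model}) converge pointwise. By Scheff\'e's theorem, their $H$-step laws converge in total variation at every $x$. Each GMAR model is approximated in the same sense by StMAR models as $\nu_m\to\infty$.

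All the regime means $c/q_0$ are bounded in terms of the fixed balls $U_j$. The recurrence $\ip{z^kQ,x}=c$ supplies a linear predictor, which shows that $\sigma_m=O(\tau)$. Lemma 4 therefore gives a fourth moment bound $C(1+|x|^4)$ that does not depend on the accuracy chosen in Steps 2--4. Laws of type ($*$) obey such a bound too. We have made the Prokhorov distance from $F^H_\theta(x)$ to a law of type ($*$) arbitrarily small, outside an arbitrarily small part of $\mathcal G$. The same then holds for $\W$, and (\ref{goal}) follows.

\smallskip
To prove (ii), take $x_k=y_k$ for $|k|\leq n+1$, which is permitted by stationarity. This window is generic almost surely. Given $u,\tilde u\in[-R,R]^H$, extend it by $x_{n+1+i}=u_i$ and $x_{-n-1-i}=\tilde u_i$ for $1\leq i\leq H$. For large $n$, put $N=n-3$ and $L=\lfloor N/2\rfloor$. We seek $\eta=(Q,0)$ with $Q=VY$, where
\[
V=\sum_{k=-3}^3z^k,\qquad Y=z^N+z^{-N}+\sum_{j=H+1}^{H+L}g_j\bigl(z^{N-j}+z^{-N+j}\bigr).
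\]
Both are monic polynomials in $w$. The roots $w_1,w_2,w_3$ of $V$ correspond to $\omega_l=2\pi l/7$. For given phases $\vartheta_1,\vartheta_2,\vartheta_3$, we require
\begin{equation}
\ip{z^kY,x}=\sum_{l=1}^3\cos(k\omega_l+\vartheta_l),\qquad|k|\leq H+4.\label{interp}
\end{equation}
These are linear equations for $g$. The coefficient of $g_j$ is $y_{k+N-j}+y_{k-N+j}$, and the terms not involving $g$ are $O_P(1)$, uniformly in $u$, $\tilde u$ and $\vartheta$.

Take $g$ to be a linear combination of the vectors $g^{(i)}_j=y^c_{i+N-j}/L$, $|i|\leq H+4$. By stationarity, the ergodic theorem and the second statement of Lemma 5,
\[
\sum_jg_j^{(i)}(y_{k+N-j}+y_{k-N+j})\to\gamma^c(k-i)\quad\text{in probability.}
\]
The limiting matrix is positive definite, since the spectral measure of $y_t^c$ is nonzero and has no atoms. With probability tending to one, (\ref{interp}) is therefore solvable for all $u$, $\tilde u$ and $\vartheta$, and the coefficients of the $g^{(i)}$ are uniformly $O_P(1)$.

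The first statement of Lemma 5 now gives $Y(e^{i\omega})=2\cos N\omega+o_P(1)$, uniformly in $\omega$, $u$, $\tilde u$ and $\vartheta$. With probability tending to one, $Y$ thus alternates in sign at $\omega=k\pi/N$, $0\leq k\leq N$, and has $N$ distinct roots $w\in(-4,0)$. None of them is a root of $V$, because $|\cos(2\pi k/7)|>1/5$ for every integer $k$. Hence $\eta\in\mathcal H$. Summing (\ref{interp}) over seven consecutive values of $k$ gives $\ip{z^kQ,x}=0$ for $|k|\leq H+1$. Thus (\ref{plane}) holds, and $T_\eta$ appends $u$ to $x$ and $\tilde u$ to $Jx$.

It remains to choose the phases so that $\eta$ is regular. Let $V_l=V/(w-w_l)$. For $l\leq3$ and $|k|\leq1$, equation (\ref{interp}) gives $\ip{z^kQ_l,x}=V_l(w_l)\cos(k\omega_l+\vartheta_l)$. Therefore
\[
\bigl((S^+)'Q_l,\ D'Q_l\bigr)=V_l(w_l)\bigl(w_l\cos\vartheta_l,\ -2\sin\omega_l\sin\vartheta_l\bigr).
\]
The vector $\ell_l$ is the image of this one under an invertible matrix that depends only on the window. We can thus make $\ell_l$ a nonzero multiple of $e_l=(\cos(l\pi/3),\sin(l\pi/3))$. Every symmetric $2\times2$ matrix satisfies
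\[
\Sigma=\sum_{l=1}^3\bigl(\tfrac43e_l'\Sigma e_l-\tfrac13\operatorname{tr}\Sigma\bigr)e_le_l' ,
\]
and the coefficients are at least $1/3$ when $\Sigma\in\mathcal S$. So $\eta$ is regular at $x$, and $x\in\mathcal D_p$ with probability tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 2}]
Taking marginals does not increase $\W$. By a diagonal argument, it is enough to fix $H$ and find arbitrarily accurate models of arbitrarily large order.

Suppose first that the spectral measure is not purely atomic. Let $K_p(\boldsymbol y_0)$ be the conditional law of $(y_1,\ldots,y_H)$ given the last $p$ observations. By martingale convergence, it tends almost surely to $F^H$, weakly and with convergence of second moments, and hence in $\W$. Clipping each coordinate to $[-R,R]$ moves $K_p$ by an expected squared $\W$-distance of at most $HE[(|y_1|-R)_+^2]$, uniformly in $p$. Choose $R$ large and then $p$ large, and apply Theorem 1 to the clipped kernel. Since $\boldsymbol y_0$ has a density, the claim follows.

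If the spectral measure is purely atomic, the process is linearly deterministic by the Kolmogorov--Szeg\H{o} formula. Take the Gaussian AR($p$) model with the true mean and the true autocovariances up to lag $p$. Its $k$-step forecast variance is $v_k=\sigma^2\sum_{i<k}\psi_i^2$, where the $\psi_i$ are its moving average coefficients. Now $v_k$ is at most the error variance of the best linear predictor of $y_k$ from $y_{k-p},\ldots,y_0$, which is the same under the model and under the true law. Hence $v_k\to0$ as $p\to\infty$.

The actual error of the model's $k$-step point forecast is $\sum_{i<k}\psi_i\varepsilon_{k-i}$, where the AR($p$) residuals $\varepsilon_t$ have mean zero and variance $\sigma^2$. Its mean square is at most $kv_k$. Thus $E[\W^2]\leq\sum_{k\leq H}(k+1)v_k\to0$. Finally, pass to a Student regime with large $\nu$, as in Step 4 above.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 3}]
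(i) The densities $f_\theta$ and $f_\theta^+$ are invariant under reversal. The stationary density of a long path is the product of $f_\theta^+$ over all its blocks of length $p+1$, divided by the product of $f_\theta$ over its interior blocks of length $p$. It is therefore invariant under reversal, and this property passes to limits.

A Student law is a mixture of normal laws with the same mean and proportional covariance matrices. Hence $p+1$ consecutive StMAR observations have the same law as those of a mixture of stationary Gaussian processes. Index the latter by mean, standard deviation and autocorrelation sequence. The autocorrelation sequences form a compact set in the product topology. If the absolute mean or the standard deviation of a normal variable exceeds $R$, the variable exceeds $R$ in absolute value with probability at least $0.15$. Tightness of the one-dimensional marginals thus implies tightness of the mixing measures.

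Pass to a subsequence along which the mixing measures converge. Gaussian laws depend continuously on their parameters. If the orders diverge, the limit process is therefore a mixture of stationary Gaussian processes. An ergodic law is an extreme point of the set of stationary laws, which gives the last assertion.

(ii) Spectral measures of finite support are weakly dense. So, for each $k$, there is a finite mixture of Gaussian processes with such spectra whose $k$-dimensional law is within Prokhorov distance $1/k$ of that of $G$. By Theorem 2, choose a model $\theta$ with
\[
P\bigl\{\W(F_\theta^k(\boldsymbol y_0),F^k)>1/k\bigr\}<1/k,
\]
and with order $p\geq\max(k,3)$ so large that the windows of the finite mixture lie in finitely many proper affine subspaces.

Add white noise of variance $\tau^2$ to the finite mixture, and replace its normal $(p+1)$-dimensional densities by Student densities with $\nu$ degrees of freedom. This defines an StMAR model of order $p$; call its window density $f_0$. Letting $\tau$ be small and then $\nu$ large makes $\int\min(kf_0,f_\theta)\,dx$ arbitrarily small, and keeps the $k$-dimensional law within $2/k$ of that of $G$.

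Pool the regimes of this model and of $\theta$, with total weights $1-1/k$ and $1/k$. The $k$-dimensional stationary law of the pooled model is within $3/k$ of that of $G$. The pooled chain can be coupled with that of $\theta$ until a regime not belonging to $\theta$ is drawn. If both start from $f_\theta$, this happens within $k$ steps with probability at most
\[
k\int\frac{kf_0}{kf_0+f_\theta}\,f_\theta\,dx\leq k\int\min(kf_0,f_\theta)\,dx .
\]
The law of $\boldsymbol y_0$ is absolutely continuous with respect to the fixed positive density $f_\theta$. The total variation distance between the two $k$-step forecasts at $\boldsymbol y_0$ can therefore be made arbitrarily small in probability. By Lemma 4, so can their $\W$-distance. The pooled models form the required sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 4}]
Let $s_t^0$ be the score of the true distribution function $F_t$. For each $\theta$, the variables $s_t(\theta)-s_t^0-\delta_t(\theta)$ are martingale differences bounded by $2$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, their averages tend to zero almost surely, uniformly over the at most $T$ candidate models. Each fixed rational $\theta$ is eventually a candidate. The definition of $\hat\theta_T$ and the ergodic theorem then give
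\[
\limsup_{T\to\infty}\frac1T\sum_{\sqrt T<t\leq T}\delta_t(\hat\theta_T)\leq E[\delta_1(\theta)]\quad\text{almost surely.}
\]
By Theorem 2, continuity of (\ref{model}) in $\theta$ and bounded convergence, the infimum of the right-hand side over rational $\theta$ is zero.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Antoniano-Villalobos, I. \& Walker, S. G. (2016). A nonparametric model for stationary time series. \emph{J. Time Ser. Anal.} \textbf{37}, 126--142.
\item Bourgain, J. (1990). Double recurrence and almost sure convergence. \emph{J. Reine Angew. Math.} \textbf{404}, 140--161.
\item Davies, R. O. (1952). On accessibility of plane sets and differentiation of functions of two real variables. \emph{Proc. Camb. Phil. Soc.} \textbf{48}, 215--232.
\item DeYoreo, M. \& Kottas, A. (2017). A Bayesian nonparametric Markovian model for non-stationary time series. \emph{Statist. Comput.} \textbf{27}, 1525--1538.
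\item Falconer, K. J. (1986). Sets with prescribed projections and Nikodym sets. \emph{Proc. London Math. Soc.} \textbf{53}, 48--64.
\item Glasbey, C. A. (2001). Non-linear autoregressive time series with multivariate Gaussian mixtures as marginal distributions. \emph{J. R. Statist. Soc. C} \textbf{50}, 143--154.
\item Heiner, M. \& Kottas, A. (2022). Bayesian nonparametric density autoregression with lag selection. \emph{Bayesian Anal.} \textbf{17}, 1245--1273.
\item Jiang, W. \& Tanner, M. A. (1999). Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. \emph{Ann. Statist.} \textbf{27}, 987--1011.
\item Kalli, M. \& Griffin, J. E. (2018). Bayesian nonparametric vector autoregressive models. \emph{J. Economet.} \textbf{203}, 267--282.
\item Kalliovirta, L., Meitz, M. \& Saikkonen, P. (2015). A Gaussian mixture autoregressive model for univariate time series. \emph{J. Time Ser. Anal.} \textbf{36}, 247--266.
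\item Keich, U. (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\R^2$. \emph{Bull. London Math. Soc.} \textbf{31}, 213--221.
\item Le, N. D., Martin, R. D. \& Raftery, A. E. (1996). Modeling flat stretches, bursts, and outliers in time series using mixture transition distribution models. \emph{J. Am. Statist. Assoc.} \textbf{91}, 1504--1515.
\item Matheson, J. E. \& Winkler, R. L. (1976). Scoring rules for continuous probability distributions. \emph{Manage. Sci.} \textbf{22}, 1087--1096.
\item Meitz, M., Preve, D. \& Saikkonen, P. (2018). A mixture autoregressive model based on Student's $t$-distribution. arXiv:1805.04010.
\item Morvai, G., Yakowitz, S. \& Gy\"orfi, L. (1996). Nonparametric inference for ergodic, stationary time series. \emph{Ann. Statist.} \textbf{24}, 370--379.
\item Nguyen, H. D., Nguyen, T., Chamroukhi, F. \& McLachlan, G. J. (2021). Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. \emph{J. Statist. Distrib. Appl.} \textbf{8}, 13.
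\item Nikodym, O. (1927). Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles. \emph{Fund. Math.} \textbf{10}, 116--168.
\item Norets, A. (2010). Approximation of conditional densities by smooth mixtures of regressions. \emph{Ann. Statist.} \textbf{38}, 1733--1766.
\item Ornstein, D. S. (1978). Guessing the next output of a stationary process. \emph{Israel J. Math.} \textbf{30}, 292--296.
\item Virolainen, S. (2022). A mixture autoregressive model based on Gaussian and Student's $t$-distributions. \emph{Stud. Nonlinear Dyn. Economet.} \textbf{26}, 559--580.
\item Wong, C. S. \& Li, W. K. (2000). On a mixture autoregressive model. \emph{J. R. Statist. Soc. B} \textbf{62}, 95--115.
\end{list}

\end{document}
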